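# On the exact separation needed for consistent variable selection with mixtures of g-priors

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider variable selection in a normal linear regression with $p=n^{b+o(1)}$ regressors, $0<b<1$, and a mean vector of squared length $O(n)$. Suppose that every model omitting a true regressor has squared bias at least $\Delta\sigma^2$. We ask how small $\Delta$ can be if the posterior probability of the true model is to tend to one for all full-rank designs and true models of all sizes. The model probabilities are arbitrary, and each model may have its own proper mixture of g-priors. If these choices do not depend on the design, the threshold is $2p\log p$. If they may depend on it, the threshold is $2p\log\min(p,n/p)$. Both constants are exact. On either side of these thresholds, for $\Delta$ of order $p\log n$, we find the best worst-case exponent of the negative log posterior probability of the true model. Under a regularity condition satisfied by the usual mixtures, the same thresholds hold for the model with highest posterior probability. In contrast, $t$-tests in the full model need only $\Delta$ of order $\log p$.

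**Keywords** Model selection consistency · Mixture of g-priors · Model space prior · Lower bound

## 1 Introduction

A consistency theorem for Bayesian variable selection usually fixes a prior and assumes that the wrong models are far enough from the truth. When the assumption looks too strong, one may hope to weaken it by changing the prior. We determine how much can be gained in this way within the family of g-priors and their mixtures.

Let $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ be an $n\times p$ matrix of rank $p$ with centered columns. Any such matrix is called a *design*. We observe

$$\mathbf y=\boldsymbol\mu+\mathbf e,\qquad \boldsymbol\mu=\mathbf 1\beta_0+\mathbf X\boldsymbol\beta,\qquad \mathbf e\sim N_n(\mathbf 0,\sigma^2I).$$

A model is a subset $\alpha$ of $F=\{1,\dots,p\}$, and the true model is $\alpha_c=\{j\in F:\beta_j\ne0\}$. Let $\mathbf X_\alpha$ consist of the columns in $\alpha$, and let $P(\alpha)$ be the projection onto the span of $[\mathbf 1,\mathbf X_\alpha]$. Put $S_\alpha=\mathbf y'(I-P(\alpha))\mathbf y$ and $R^2_\alpha=1-S_\alpha/S_\emptyset$.

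Model $\alpha$ has prior probability $\pi_\alpha\ge0$, and its parameters have the prior

$$p(\beta_0,\sigma^2)\propto\sigma^{-2},\qquad \boldsymbol\beta_\alpha\mid\beta_0,\sigma^2,g\sim N\big(\mathbf 0,g\sigma^2(\mathbf X_\alpha'\mathbf X_\alpha)^{-1}\big),\qquad g\sim\nu_\alpha ,$$

where $\nu_\alpha$ is any probability measure on $(0,\infty)$. We call the collection $(\pi_\alpha,\nu_\alpha)_\alpha$ a *g-type prior*. It may change with $n$ in any way. It is *design-free* if $\pi_\alpha$ and $\nu_\alpha$ do not depend on $\mathbf X$. The prior of Zellner (1986) and the mixtures of Liang et al. (2008) and Bayarri et al. (2012) are of g-type.

The posterior probability $p(\alpha\mid\mathbf y)$ is proportional to $\pi_\alpha B_\alpha(R_\alpha^2)$, where

$$B_\alpha(u)=\int(1+g)^{-|\alpha|/2}\Big(1-\frac{gu}{1+g}\Big)^{-(n-1)/2}\nu_\alpha(dg),\qquad 0\le u<1; \tag{1}$$

see Liang et al. (2008). We measure the performance of the posterior by

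$$\Lambda=-\log p(\alpha_c\mid\mathbf y).$$

Model selection consistency means that $\Lambda\to0$ in probability.

Our starting point is Theorem 5 of Mukhopadhyay, Samanta and Chakrabarti (2015). They take $p=O(n^b)$, $\|\boldsymbol\mu\|^2=O(n)$ and $g$ of order $n^r$, with a polynomial bound on the prior odds. They assume that every model not containing $\alpha_c$ has squared bias at least of order $n^{1-s}$, and prove consistency when $r>4b$ and $s<(1-b)/2$. They also show that $r\le2b$ can fail under the null model, and that a very large $g$ can fail under the full model. Mukhopadhyay (2015) obtains consistency of a scaled inverse chi-square mixture under the same restriction on $s$.

Other work treats specified priors or classes of priors. Inconsistency results in growing dimension are given by Johnson and Rossell (2012), Moreno et al. (2015) and Mukhopadhyay (2015). Som et al. (2014) exhibit a paradox of the usual mixtures when some coefficients diverge and $n$ is fixed. Closest to our question is Rossell (2022), who gives posterior concentration rates under Zellner's prior, along with pairwise conditions that are essentially necessary for a given $g$ and given model probabilities.

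For penalized least squares on correlated designs, Guo et al. (2020) and Zhang et al. (2026) require a bias that grows with the number of omitted regressors. Gao et al. (2023) show that best subset selection can be improved upon for certain Gaussian designs. We know of no earlier lower bound on the separation that is sharp after optimizing over all mixing measures and all model probabilities.

In Sect. 2 we prove such a bound. To reject unnecessary regressors, a prior must charge for each one, and these charges add up along a chain of nested models. We construct designs on which the bias does not add up. The main difficulty is that a mixture charges an amount that depends on the data. A convexity argument lets us compare the charges made under different true models.

In Sect. 3 we show that the bound is attained. A single $g$ with equal model probabilities is optimal among design-free priors. When $b>1/2$, suitable design-dependent model probabilities do strictly better. Section 4 draws the consequences for the theorem quoted above: its restriction on $s$ can be relaxed to $s<1-b$, and no g-type prior allows $s=1-b$. Section 5 contains concluding remarks. Proofs not given in the text are in the Appendix (Sect. 6).

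## 2 Lower bounds

Fix $K>0$. For a design $\mathbf X$ and a number $\Delta=\Delta_n$, let $\Theta(\mathbf X)$ be the set of parameters $\theta=(\beta_0,\boldsymbol\beta,\sigma)$ satisfying

**(C.1)** $\|\boldsymbol\mu\|^2\le Kn\sigma^2$,

**(C.2)** $\boldsymbol\mu'(I-P(\alpha))\boldsymbol\mu\ge\Delta\sigma^2$ for every $\alpha\not\supseteq\alpha_c$.

These correspond to assumptions (A.1) and (B.2)\* of Mukhopadhyay et al. (2015). Priors may depend on $K$ and $\Delta$. Unless stated otherwise, we assume

$$\frac{\log p}{\log n}\to b\in(0,1),\qquad \frac{\Delta}{2p\log n}\to t\in(0,\infty). \tag{2}$$

Since $\Theta(\mathbf X)$ grows as $\Delta$ decreases, our lower bounds also apply to every smaller $\Delta$. All constructions below are for sufficiently large $n$.

**Remark 1** Let $V=(\mathbf X'\mathbf X)^{-1}$. Among the models omitting $j$, the smallest squared bias is that of $F\setminus\{j\}$, and it equals $\beta_j^2/V_{jj}$. Hence (C.2) is equivalent to

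$$\beta_j^2\ge\Delta\sigma^2V_{jj}\quad\text{for all } j\in\alpha_c. \tag{3}$$

Let $\hat\beta_j$ and $\hat\sigma$ be the usual estimates in the full model. With probability tending to one, $|\hat\beta_j-\beta_j|\le\sigma(2V_{jj}\log p)^{1/2}$ for all $j$. Also $\hat\sigma/\sigma\to1$ in probability. So the rule that keeps $j$ when $|\hat\beta_j|>\hat\sigma(3V_{jj}\log p)^{1/2}$ is consistent, uniformly in $\mathbf X$ and $\theta\in\Theta(\mathbf X)$, as soon as $\Delta\ge12\log p$. Rules of this kind are classical; see Zheng and Loh (1995) and Bunea et al. (2006). The true model is therefore easy to identify throughout the range (2).

### 2.1 Posterior probability of the true model

**Theorem 1** *Assume (2) and let $\varepsilon>0$.*

**(a)** *For every sequence of design-free g-type priors, there are designs $\mathbf X_n$ and parameters $\theta_n\in\Theta(\mathbf X_n)$ under which*

$$P\big(\Lambda>n^{\,b-t-\varepsilon}\big)\to1 .$$

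**(b)** *There are designs $\mathbf X_n^*$, depending only on $n$ and $p$, with the following property. For every sequence of g-type priors, which may depend on $\mathbf X_n^*$, there are parameters $\theta_n\in\Theta(\mathbf X_n^*)$ under which*

$$P\big(\Lambda>n^{\min(b,1-b)-t-\varepsilon}\big)\to1 .$$

We prove the two parts together. Define $\gamma$ and $d$ by

$$\text{(a)}\quad \gamma=b,\quad d=p-1;\qquad\qquad \text{(b)}\quad \gamma=\min(b,1-b),\quad d=\Big\lfloor\frac{\min(p,n/p)}{\log^3n}\Big\rfloor .$$

In both cases $d=n^{\gamma+o(1)}$. Split $\{2,\dots,p\}$ into consecutive blocks $D_1,D_2,\dots$ with sizes in $[d,2d)$. A *staircase model* is one of the form

$$\alpha=\{1\}\cup D_1\cup\dots\cup D_{i-1}\cup T,\qquad T\subseteq D_i .$$

The smallest staircase model is $\{1\}$ and the largest is $F$.

**Lemma 1** *For each staircase model $\alpha$ there is a design $\mathbf X^\alpha$ with the following properties, where $\boldsymbol\xi_\alpha=\sqrt\Delta\sum_{j\in\alpha\setminus\{1\}}\mathbf x_j$.*

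1. *The column $\mathbf x_1$ is a unit vector orthogonal to the other columns, and $V_{jj}=1$ for $j\in\alpha$.*
2. *$\|\boldsymbol\xi_\alpha\|^2=o(n)$ uniformly in $\alpha$, and $\|\boldsymbol\xi_F\|^2\le(1+o(1))\Delta$.*
3. *If $j,j'\notin\alpha$ are distinct members of one block, then $\mathbf x_j'(I-P(\alpha))\mathbf x_{j'}\le0$.*

*In case (b), all the $\mathbf X^\alpha$ equal one design $\mathbf X_n^*$, which depends only on $n$ and $p$.*

The integrand in (1) is increasing and log-convex in $u$, and mixtures preserve log-convexity. Hence $\log B_\alpha$ is convex. Differentiating under the integral gives

$$0\le(\log B_\alpha)'(u)\le\frac{n}{2(1-u)}. \tag{4}$$

When $\pi_\alpha>0$ we put $f_\alpha=\log\pi_\alpha+\log B_\alpha$.

Fix an interval $U=[u_0,u_1]$ with $0<u_0<u_1<K/(1+K)$, and write $\bar f$ for the average of a function $f$ over $U$. Let

$$\rho=n^{-1/2}(\log n)^{1/4},\qquad U^+=[u_0-\rho,u_1+\rho].$$

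We say that an inequality between functions holds *on a net* if every $u\in U^+$ is within $\rho$ of a point at which it holds.

**Lemma 2** *Let $f$ be convex on $[0,1)$. If $f\le f_\alpha$ on a net, then $\bar f\le\bar f_\alpha+C\sqrt{\log n}$, where $C=(1+K)/(u_1-u_0)$.*

The proofs of both lemmas are given in the Appendix.

*Proof of Theorem 1.* We first define a family of parameter points. For a staircase model $\alpha$ and $u\in U^+$, use the design $\mathbf X^\alpha$ and take $\sigma=1$ and $\boldsymbol\mu=\tau\mathbf x_1+\boldsymbol\xi_\alpha$. Choose $\tau>0$ so that

$$\|\boldsymbol\mu\|^2=\frac{u(n-1)-|\alpha|}{1-u}.$$

The right side is of exact order $n$ and is less than $Kn$. By Lemma 1, such a $\tau$ exists and $\tau^2\ge\Delta$. By (3), this point, denoted by $\theta(\alpha,u)$, belongs to $\Theta(\mathbf X^\alpha)$. Its true model is $\alpha$.

We have

$$R_\alpha^2-u=\frac{(1-u)(S_\emptyset-S_\alpha)-uS_\alpha}{S_\emptyset}.$$

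Under $\theta(\alpha,u)$ the numerator has mean zero and variance $O(n)$. The denominator exceeds $n/2$ with probability tending to one. By Chebyshev's inequality,

$$P_{\theta(\alpha,u)}\big(|R_\alpha^2-u|\le\rho\big)\to1\quad\text{uniformly in }\alpha\text{ and }u. \tag{5}$$

Put $L=n^{\gamma-t-\varepsilon}$. It is enough to show that the infimum over $\alpha$ and $u$ of $P_{\theta(\alpha,u)}(\Lambda\le L)$ tends to zero. Suppose instead that it is bounded away from zero along a subsequence, and work along that subsequence. Then $\pi_\alpha>0$ for every staircase model. The functions $f_\alpha$ are the same for all the designs in use, because the prior is design-free in case (a) and there is only one design in case (b).

*Step 1: the charge for one enlargement.* Let $\alpha$ be a staircase model, and let $\mathcal S$ be a nonempty family of staircase models strictly containing $\alpha$. By (5), for each $u\in U^+$ there is an outcome under $\theta(\alpha,u)$ for which $\Lambda\le L$ and $u^*=R^2_\alpha$ is within $\rho$ of $u$. For $\alpha'\in\mathcal S$ we have $R^2_{\alpha'}\ge u^*$, and $f_{\alpha'}$ is increasing. Therefore

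$$\sum_{\alpha'\in\mathcal S}e^{f_{\alpha'}(u^*)}\le(e^L-1)\,e^{f_\alpha(u^*)}.$$

By Jensen's inequality,

$$\frac1{|\mathcal S|}\sum_{\alpha'\in\mathcal S}f_{\alpha'}+\log|\mathcal S|-\log(e^L-1)\le f_\alpha\quad\text{on a net.}$$

The left side is convex. By Lemma 2, some $\alpha'\in\mathcal S$ satisfies

$$\bar f_\alpha-\bar f_{\alpha'}\ge\log|\mathcal S|-\log(e^L-1)-C\sqrt{\log n}. \tag{6}$$

*Step 2: adding the charges.* Let $q=\lceil L\rceil$, so that $q\le d/\log n$. We pass from $\{1\}$ to $F$, filling the blocks in order. Suppose that $k\ge1$ regressors of the current block are still unused.

If $k\ge d/\log n$, let $\mathcal S$ consist of the $\binom kq\ge(k/q)^q$ models obtained by adding $q$ of them, and move to a model satisfying (6). We have

$$q\log(k/q)-\log(e^L-1)\ge q\{\log(k/L)-2\}.$$

For $L\le1$ this follows from $q=1$ and $e^L-1\le eL$. For $L>1$ it follows from $L\le q\le2L$. So this move lowers $\bar f$ by at least $q(t+\varepsilon-o(1))\log n$.

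If $k<d/\log n$, add all $k$ regressors at once. By (6) with $|\mathcal S|=1$, this raises $\bar f$ by at most $L+C\sqrt{\log n}$. There are at most $p/d$ such moves. Together they add at most $p/\log n$ regressors and raise $\bar f$ by at most $o(p)$.

Summing over all moves gives

$$\bar f_{\{1\}}-\bar f_F\ge(t+\varepsilon-o(1))\,p\log n. \tag{7}$$

*Step 3: the largest charge that the full model can bear.* Under $\theta(F,u)$,

$$S_{\{1\}}-S_F\le\big(\|\boldsymbol\xi_F\|+\|P(F)\mathbf e\|\big)^2,\qquad S_F\sim\chi^2_{n-1-p}.$$

By Lemma 1 and $p=o(\Delta)$, with probability tending to one uniformly in $u$,

$$n\log\frac{1-R^2_{\{1\}}}{1-R_F^2}=n\log\frac{S_{\{1\}}}{S_F}\le(1+o(1))\Delta. \tag{8}$$

If also $\Lambda\le L$, then $f_{\{1\}}(R^2_{\{1\}})\le f_F(R_F^2)+L$. Integrating (4) and using (8), we obtain

$$f_{\{1\}}(R_F^2)\le f_F(R_F^2)+L+(1+o(1))\Delta/2 .$$

By (5), this inequality between $f_{\{1\}}$ and $f_F$ holds on a net. Since $L\le p$, Lemma 2 gives

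$$\bar f_{\{1\}}-\bar f_F\le(t+o(1))\,p\log n .$$

This contradicts (7). □

### 2.2 The model with highest posterior probability

The true model could have a small posterior probability and still be the posterior mode. We rule this out under the following condition.

**(R)** There is a differentiable function $\psi$ on $(0,1)$, with $\psi'>0$, such that for each $u\in(0,1)$,

$$\max_{\alpha\ne\emptyset}\Big|\frac1n\log\frac{B_\alpha(u)}{B_\alpha(1/2)}-\psi(u)\Big|\to0 .$$

**Remark 2** Condition (R) does not restrict the model probabilities. It holds if all models use a common $g=g_n$ with a limit in $(0,\infty]$. It also holds if $\min_\alpha\nu_\alpha([\log n,n^A])\ge e^{-o(n)}$ for some constant $A$. Indeed, (1) and $p\log n=o(n)$ then give

$$e^{-o(n)}(1-u)^{-(n-1)/2}\le B_\alpha(u)\le(1-u)^{-(n-1)/2}.$$

This covers the Zellner–Siow, hyper-$g$, hyper-$g/n$ and robust priors with their usual hyperparameters, and the mixture of Mukhopadhyay (2015).

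**Theorem 2** *Assume (2), and consider a sequence of g-type priors satisfying* (R).

**(a)** *If the priors are design-free and $t<b$, there are designs $\mathbf X_n$ and parameters $\theta_n\in\Theta(\mathbf X_n)$ under which $P(\alpha_c\text{ is a posterior mode})\to0$.*

**(b)** *If $t<\min(b,1-b)$, the same conclusion holds with $\mathbf X_n=\mathbf X_n^*$, even if the priors depend on this design.*

The proof is given in the Appendix.

**Remark 3** A familiar design already forces a separation of order $p\log p$. Let $b<1/2$. Take a balanced one-way layout with $p-1$ treatments coded against a control, and one further covariate $\mathbf x_1$ orthogonal to the groups. After rescaling the columns, the part of $V$ indexed by the treatments is $(I+\mathbf 1\mathbf 1')/2$.

Use a single block. The proof of Lemma 1 gives properties 1 and 3, together with $\|\boldsymbol\xi_\alpha\|^2\le2p\Delta=o(n)$ and $\|\boldsymbol\xi_F\|^2\le2\Delta$. The proofs of Theorems 1(b) and 2(b) then apply with $2t$ in place of $t$. On this layout, no g-type prior is uniformly consistent when $\Delta\le(1-\varepsilon)p\log p$.

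## 3 Priors that attain the bounds

Both exponents in Theorem 1 are attained without mixing over $g$.

**Theorem 3** *Assume (2) and let $0<\varepsilon<t$.*

**(a)** *With equal model probabilities and $g=n^{2t-\varepsilon}$,*

$$\sup_{\mathbf X}\sup_{\theta\in\Theta(\mathbf X)}P_\theta\big(\Lambda>n^{\,b-t+\varepsilon}\big)\to0 .$$

**(b)** *Let $b>1/2$, and let $g=g_n$ be any sequence tending to infinity. For each design there are model probabilities, given by (10) below, such that*

$$\sup_{\mathbf X}\sup_{\theta\in\Theta(\mathbf X)}P_\theta\big(\Lambda>n^{1-b-t+\varepsilon}\big)\to0 .$$

Part (a) and the next lemma are close to the bounds of Rossell (2022). We include them because we need the exact constant, uniformly over designs. Write $\ell=e^8\sqrt{\log n}$.

**Lemma 3** *In place of (2), assume that $p=O(n^{b'})$ for some $b'<1$, that $\Delta=o(n)$, and that $\liminf\Delta/(p\log n)>0$. Let all models use a common $g\to\infty$, and write $\pi_\alpha\propto w_\alpha(\sqrt{1+g}/\ell)^{|\alpha|}$. Suppose that there are $L=L_n>0$ and a constant $\kappa<1$ such that, for all $\mathbf X$ and $\theta\in\Theta(\mathbf X)$,*

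$$\sum_{\alpha\supseteq\alpha_c}w_\alpha\le e^Lw_{\alpha_c},\qquad \max_\alpha w_\alpha\le e^{\kappa\Delta/2}w_{\alpha_c}. \tag{9}$$

*Then $\Lambda\le L\log n+e^{-(1-\kappa)\Delta/4}$ with probability tending to one, uniformly in $\mathbf X$ and $\theta\in\Theta(\mathbf X)$.*

Part (b) rests on an interaction between (C.1) and (C.2). Every model can be true on some design, but when $b>1/2$, few models can be true on any one design. Let $\mathcal F=\mathcal F(\mathbf X)$ be the family of true models of the points of $\Theta(\mathbf X)$, and put

$$h=\big\lceil(4Kn/\Delta)\log(2p+1)\big\rceil .$$

A *chain* is a possibly empty family of models totally ordered by inclusion.

**Lemma 4** *For every design, $|\mathcal F|\le e^h$. Moreover, if $0<L\le h$ and $z=1/(e^L-1)$, then*

$$\sum_{\text{chains }\mathcal C\subseteq\mathcal F}z^{|\mathcal C|}\le(e^3h/L)^{p+h}.$$

The proofs of Lemmas 3 and 4 are given in the Appendix.

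*Proof of Theorem 3.* Put $t'=t-\varepsilon/2$ and fix $\kappa\in(t'/t,1)$.

For (a), take $w_\alpha=a^{|\alpha|}$ with $a=\ell/\sqrt{1+g}<1$. The first inequality in (9) holds with $L=pa=n^{b-t'+o(1)}$. The second holds because

$$a^{-p}\le\exp\{(t'+o(1))p\log n\}.$$

Lemma 3 gives the result.

For (b), note that $h=n^{1-b+o(1)}=o(p)$. Take $L=hn^{-t'}$ and $z=1/(e^L-1)$. Put $w_\alpha=0$ outside $\mathcal F$. Starting from the maximal members of $\mathcal F$, define

$$w_\alpha=1+z\sum_{\alpha'\in\mathcal F,\ \alpha'\supsetneq\alpha}w_{\alpha'}\quad(\alpha\in\mathcal F),\qquad \pi_\alpha\propto w_\alpha\big(\sqrt{1+g}/\ell\big)^{|\alpha|}. \tag{10}$$

The first inequality in (9) is immediate from the recursion. Expanding the recursion shows that $w_\alpha$ is the sum of $z^{|\mathcal C|}$ over the chains in $\mathcal F$ lying strictly above $\alpha$. By Lemma 4, for every $\alpha\in\mathcal F$,

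$$1\le w_\alpha\le(e^3n^{t'})^{p+h}=\exp\{(t'+o(1))p\log n\}.$$

This gives the second inequality in (9), and Lemma 3 completes the proof. □

**Remark 4** The recursion in (10) is a version of the matryoshka doll prior of Womack et al. (2015), in which the probability of a model is proportional to the total probability of the models containing it. The factor that cancels the effect of $g$ follows an idea of Dellaportas et al. (2012). The improved threshold comes from running the recursion on $\mathcal F(\mathbf X)$ and bounding its growth by Lemma 4.

## 4 On the choice of the prior

Call a sequence of priors *uniformly consistent* if $\Lambda\to0$ in probability, uniformly over all designs and all $\theta\in\Theta(\mathbf X)$. Theorems 1–3 give the following.

**Corollary 1** *Assume (2). Define*

$$\Delta^*=\begin{cases}2p\log p&\text{for the class of design-free g-type priors,}\\ 2p\log\min(p,n/p)&\text{for the class of all g-type priors.}\end{cases}$$

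*If $\lim\Delta/\Delta^*>1$, the class contains a uniformly consistent sequence satisfying* (R). *If $\lim\Delta/\Delta^*<1$, then for every sequence in the class there are designs $\mathbf X_n$ and parameters $\theta_n\in\Theta(\mathbf X_n)$ under which $p(\alpha_c\mid\mathbf y)\to0$ in probability. Among sequences satisfying* (R), *the same $\Delta^*$ is the threshold for uniform consistency of the posterior mode.*

Thus mixing over $g$ does not lower the worst-case threshold. Using the design in the prior lowers it exactly when $b>1/2$, and then by the factor $(1-b)/b$.

We now return to the parametrization of Mukhopadhyay et al. (2015). Here $\sigma$ is fixed and (2) is not assumed. Their conditions on the mean are

$$\|\boldsymbol\mu\|^2=O(n),\qquad \liminf_{n\to\infty}\ n^{s-1}\min_{\alpha\not\supseteq\alpha_c}\boldsymbol\mu'(I-P(\alpha))\boldsymbol\mu>0. \tag{11}$$

**Corollary 2** *Let $0<b<1$.*

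**(a)** *Let $p=O(n^b)$, and let $g$ be of exact order $n^r$ with $r>2b$. Suppose that $\max_{\alpha,\alpha'}\pi_\alpha/\pi_{\alpha'}=O(n^{b_0})$ with $0\le b_0<(r-2b)/2$. If (11) holds with $s<1-b$, then $p(\alpha_c\mid\mathbf y)\to1$ in probability.*

**(b)** *Let $p=\lfloor n^b\rfloor$ and $s\ge1-b$. For every sequence of g-type priors on the designs $\mathbf X_n^*$, there are means satisfying (11) under which $p(\alpha_c\mid\mathbf y)\to0$ in probability.*

*Proof.* In (a), conditions (C.1) and (C.2) eventually hold with some $K$ and $\Delta=p\log^2n$. Put $w_\alpha=\pi_\alpha(\ell/\sqrt{1+g})^{|\alpha|}$. The first inequality in (9) holds with $L=O(\ell n^{b_0+b-r/2})$. The second holds with $\kappa=1/2$, because all ratios of weights are $e^{O(p\log n)}$. Lemma 3 gives (a).

For (b), apply Theorem 1(b) with $t+\varepsilon<\min(b,1-b)$, noting that $p\log n/n^{1-s}\to\infty$. □

**Remark 5** Theorem 6 of Mukhopadhyay et al. (2015), and its least squares version, state that the selected model minimizes the estimation loss with probability tending to one. For least squares the loss is

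$$\|\boldsymbol\mu-P(\alpha)\mathbf y\|^2=\boldsymbol\mu'(I-P(\alpha))\boldsymbol\mu+\mathbf e'P(\alpha)\mathbf e .$$

Under (C.2) and (2), its unique minimizer is $\alpha_c$ with probability tending to one, since $p=o(\Delta)$. So, among priors satisfying (R), Corollary 1 also gives the exact thresholds for this oracle property.

## 5 Concluding remarks

For $p=n^{b+o(1)}$ with $0<b<1$, the best g-type prior needs a worst-case separation larger than that of $t$-tests by a factor of order $p$. The lower bound uses little about the prior. Theorem 1 needs only that the logarithmic score of each model is a convex function of its own $R^2$ and satisfies (4). It therefore also covers the local empirical Bayes rule, in which the integral in (1) is replaced by a supremum over $g$.

The thresholds describe the worst case over correlated designs and true models of all sizes. A particular design, or a known bound on $|\alpha_c|$, may allow much smaller separation. The prior (10) uses $K$ and $\Delta$, and we do not claim that it is easy to compute. We have not treated the boundary $\Delta/\Delta^*\to1$, the global empirical Bayes rule, or the posterior mode for priors that violate (R).

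## 6 Appendix

*Proof of Lemma 1.* Every positive definite $V$ equals $(\mathbf X'\mathbf X)^{-1}$ for some design. Indeed, take $\mathbf X=QV^{-1/2}$, where $Q$ has orthonormal columns orthogonal to $\mathbf 1$. We use $V=\operatorname{diag}(1,W)$, with $W$ indexed by $\{2,\dots,p\}$.

Write $\mathbf 1_G$ for the indicator vector of a set $G$, and put $\alpha^-=\alpha\setminus\{1\}$. Then

$$\|\boldsymbol\xi_\alpha\|^2=\Delta\,\mathbf 1_{\alpha^-}'W^{-1}\mathbf 1_{\alpha^-}.$$

If $W=\sum_ic_i\mathbf a_i\mathbf a_i'$ with $c_i>0$, and $\mathbf v=\sum_i\omega_i\mathbf a_i$, then

$$\mathbf v'W^{-1}\mathbf v\le\sum_i\omega_i^2/c_i. \tag{12}$$

This follows by applying the Cauchy–Schwarz inequality to $\mathbf v'W^{-1}\mathbf v=\sum_i\omega_i\,\mathbf a_i'W^{-1}\mathbf v$.

Let $\eta=1/\log n$. In case (a), take

$$W=\eta I+(1-\eta)\mathbf 1_{\alpha^-}\mathbf 1_{\alpha^-}' .$$

Property 1 is clear. By (12), $\|\boldsymbol\xi_\alpha\|^2\le\Delta/(1-\eta)$, which gives property 2.

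In case (b), let $H=\lceil\log_2p\rceil$. For $0\le l<H$, let $\mathcal G_l$ be the partition of $\{2,\dots,p\}$ obtained by merging consecutive blocks $2^l$ at a time, starting from $D_1$. The last part may contain fewer blocks. Take

$$W=(1-2\eta)\mathbf 1\mathbf 1'+\eta I+\frac\eta H\sum_{l=0}^{H-1}\sum_{G\in\mathcal G_l}\mathbf 1_G\mathbf 1_G' .$$

The last term exploits the known fact that initial segments can be represented by half-spaces with an inverse logarithmic margin; see Forster et al. (2003).

The diagonal entries of $W$ are one, which gives property 1. By (12), $\|\boldsymbol\xi_F\|^2\le\Delta/(1-2\eta)$. The binary expansion of $i-1$ writes $D_1\cup\dots\cup D_{i-1}$ as a disjoint union of at most $H$ sets from the partitions $\mathcal G_l$. The set $T$ contributes fewer than $2d$ singletons. So (12) gives

$$\|\boldsymbol\xi_\alpha\|^2\le\Delta(H^2+2d)/\eta=O(n/\log n).$$

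This proves property 2.

For property 3, the Gram matrix $\Omega$ of the vectors $(I-P(\alpha))\mathbf x_j$, $j\notin\alpha$, is the inverse of the principal submatrix of $V$ indexed by $F\setminus\alpha$. In both cases that submatrix is $\eta I+M$, where $M$ is positive semidefinite and its columns $j$ and $j'$ are equal. Hence $\mathbf 1_{\{j\}}-\mathbf 1_{\{j'\}}$ is an eigenvector of $\Omega$ with eigenvalue $1/\eta$, and so $\Omega_{jj}-\Omega_{jj'}=1/\eta$. All eigenvalues of $\Omega$ are at most $1/\eta$. Thus $\Omega_{jj}\le1/\eta$ and $\Omega_{jj'}\le0$. □

*Proof of Lemma 2.* Let $u\in U$. There are points $u^-\in[u-2\rho,u]$ and $u^+\in[u,u+2\rho]$ at which $f\le f_\alpha$. By convexity of $f$, the value $f(u)$ is at most the value at $u$ of the chord of $f_\alpha$ over $[u^-,u^+]$. By convexity of $f_\alpha$, that chord lies below its chord over $[u-2\rho,u+2\rho]$. Thus

$$f(u)\le\tfrac12\{f_\alpha(u-2\rho)+f_\alpha(u+2\rho)\}.$$

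Integrating over $U$ gives

$$\int_U(f-f_\alpha)\le\frac12\int_0^{2\rho}\Big[\{f_\alpha(u_1+v)-f_\alpha(u_1-v)\}-\{f_\alpha(u_0+v)-f_\alpha(u_0-v)\}\Big]dv .$$

By (4), the second difference in braces is nonnegative and the first is at most $(1+K)nv$. So the right side is at most $(1+K)n\rho^2=(1+K)\sqrt{\log n}$. □

*Proof of Theorem 2.* We keep the notation of Sect. 2.1. Since $t<\gamma$, we can choose $\varepsilon\in(0,1)$ with

$$(1-\varepsilon)^2\gamma>(1+\varepsilon)t. \tag{13}$$

Fix $v\in(0,K/(1+K))$ and put $c=(1-v)\psi'(v)>0$. Take points $v_0<v_1<v<v_2<v_3$ close to $v$. By convexity, $(\log B_\alpha)'$ on $[v_1,v_2]$ lies between the difference quotients of $\log B_\alpha$ over $[v_0,v_1]$ and $[v_2,v_3]$. By (R), we can therefore fix the four points so that, for large $n$ and all $\alpha\neq\emptyset$,

$$(1-\varepsilon)cn\le(1-u)(\log B_\alpha)'(u)\le(1+\varepsilon)cn,\qquad u\in[v_1,v_2]. \tag{14}$$

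Choose $U$ inside $(v_1,v_2)$. Suppose that, along a subsequence, the probability under $\theta(\alpha,u)$ that $\alpha$ is a posterior mode is bounded away from zero, uniformly over staircase models $\alpha$ and $u\in U^+$. Then all staircase models have $\pi_\alpha>0$. It is enough to derive a contradiction.

Let $\alpha$ be a staircase model whose current block has a set $D$ of unused regressors, with $|D|\ge d/\log n$. Write $\alpha+j$ for $\alpha\cup\{j\}$. For $j\in D$, put

$$Z_j=\frac{\mathbf x_j'(I-P(\alpha))\mathbf e}{\|(I-P(\alpha))\mathbf x_j\|},\qquad T_j=n\log\frac{S_\alpha}{S_{\alpha+j}} .$$

Under $\theta(\alpha,u)$ we have

$$T_j=-n\log(1-Z_j^2/S_\alpha)\ge nZ_j^2/S_\alpha .$$

The $T_j$ depend only on the direction of $(I-P(\alpha))\mathbf e$. That direction is independent of $(S_\alpha,P(\alpha)\mathbf y)$. Hence the vector $(T_j)_{j\in D}$ is independent of $R_\alpha^2$.

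By Lemma 1, the $Z_j$ are jointly normal, with mean zero, unit variance and nonpositive covariances. For such variables the inequality of Slepian (1962) states that $P(\max_{j\in J}Z_j\le x)\le\Phi(x)^{|J|}$, where $\Phi$ is the standard normal distribution function.

Let $\lambda=2(1-\varepsilon)\gamma\log n$. Uniformly over nonrandom sets $J\subseteq D$ with $|J|\ge|D|/\log n$,

$$P\Big(\max_{j\in J}T_j<\lambda\Big)\le P\big(S_\alpha>(1+\varepsilon)n\big)+\Phi\big(\sqrt{(1+\varepsilon)\lambda}\big)^{|J|}\to0. \tag{15}$$

Here we used $1-\Phi(\sqrt{(1+\varepsilon)\lambda})=n^{-(1-\varepsilon^2)\gamma+o(1)}$ and $|J|\ge n^{\gamma-o(1)}$.

Define

$$J(x)=\{j\in D:f_{\alpha+j}(x)>f_\alpha(x)-(1-\varepsilon)c\lambda\}.$$

Suppose that $u^*=R^2_\alpha$ is within $\rho$ of $u$, and that $T_j\ge\lambda$ for some $j\in J(u^*)$. Define $u'$ by $n\log\{(1-u^*)/(1-u')\}=\lambda$. Then $u'\le R^2_{\alpha+j}$, and both $u^*$ and $u'$ lie in $[v_1,v_2]$. By (14),

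$$f_{\alpha+j}(R^2_{\alpha+j})\ge f_{\alpha+j}(u')\ge f_{\alpha+j}(u^*)+(1-\varepsilon)c\lambda>f_\alpha(u^*),$$

so $\alpha$ is not a mode. Conditioning on $R^2_\alpha$ and using (15), we conclude that

$$P\big(\alpha\text{ is a mode},\ |u^*-u|\le\rho,\ |J(u^*)|\ge|D|/\log n\big)\to0$$

uniformly in $\alpha$ and $u$.

By (5), there is therefore an outcome for which $\alpha$ is a mode, $|u^*-u|\le\rho$ and $|J(u^*)|<|D|/\log n$. At this outcome every $j\in D$, including those in $J(u^*)$, satisfies

$$f_{\alpha+j}(u^*)\le f_{\alpha+j}(R^2_{\alpha+j})\le f_\alpha(u^*).$$

Averaging over $j$, we obtain

$$\frac1{|D|}\sum_{j\in D}f_{\alpha+j}+\Big(1-\frac1{\log n}\Big)(1-\varepsilon)c\lambda\le f_\alpha\quad\text{on a net.}$$

By Lemma 2, adding some $j\in D$ lowers $\bar f$ by at least $(1-\varepsilon-o(1))c\lambda$.

When fewer than $d/\log n$ regressors of a block remain, add them all, and call the resulting model $\alpha'$. Monotonicity and (5) give $f_{\alpha'}\le f_\alpha$ on a net. So this move raises $\bar f$ by at most $C\sqrt{\log n}$. Summing over the moves as in (7),

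$$\bar f_{\{1\}}-\bar f_F\ge2c\{(1-\varepsilon)^2\gamma-o(1)\}\,p\log n. \tag{16}$$

Finally, under $\theta(F,u)$ there is an outcome for which $F$ is a mode, $|R_F^2-u|\le\rho$ and (8) holds. Since $\Delta=o(n)$, both $R^2_{\{1\}}$ and $R_F^2$ then lie in $[v_1,v_2]$. By (8) and (14),

$$f_{\{1\}}\le f_F+(1+\varepsilon+o(1))c\Delta\quad\text{on a net.}$$

Lemma 2 gives

$$\bar f_{\{1\}}-\bar f_F\le2c\{(1+\varepsilon)t+o(1)\}\,p\log n .$$

In view of (13), this contradicts (16). □

*Proof of Lemma 3.* By scale invariance we may take $\sigma=1$. Put $\eta=1/\log n$ and $A=S_\emptyset/g$. By (1), the posterior odds of $\alpha$ against $\alpha_c$ are

$$O_\alpha=\frac{w_\alpha}{w_{\alpha_c}}\,\ell^{|\alpha_c|-|\alpha|}\Big(\frac{A+S_{\alpha_c}}{A+S_\alpha}\Big)^{(n-1)/2}. \tag{17}$$

For $\alpha\supsetneq\alpha_c$, let $k_\alpha=|\alpha|-|\alpha_c|$ and $Y_\alpha=S_{\alpha_c}-S_\alpha\sim\chi^2_{k_\alpha}$. Let $\mathcal E$ be the event that

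$$S_F\ge\frac n{1+\eta},\qquad \|\mathbf e\|^2\le(1+\eta)n,\qquad A\le\frac n{\sqrt g},\qquad \|P(F)\mathbf e\|^2\le\sqrt{p\Delta},$$

and that $Y_\alpha\le8k_\alpha\log n$ for all $\alpha\supsetneq\alpha_c$.

Then $P(\mathcal E)\to1$ uniformly. The first two requirements follow from Chebyshev's inequality. The next two follow from Markov's inequality, using $ES_\emptyset\le(K+1)n$ and $p=o(\Delta)$. Since $Ee^{\chi_k^2/4}=2^{k/2}$, the last fails with probability at most $\sum_{k\ge1}(\sqrt2\,p/n^2)^k$.

Let $\alpha\supsetneq\alpha_c$. On $\mathcal E$, the last factor in (17) is at most

$$e^{(1+\eta)Y_\alpha/2}\le e^{8k_\alpha}e^{(1-\eta)Y_\alpha/2}.$$

The right side has expectation $e^{8k_\alpha}\eta^{-k_\alpha/2}=\ell^{k_\alpha}$. So, by (9), the sum $\Sigma_1=\sum_{\alpha\supsetneq\alpha_c}O_\alpha$ satisfies $E(\Sigma_1;\mathcal E)\le e^L-1$. By Markov's inequality, with probability tending to one,

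$$\Sigma_1\le(e^L-1)\log n\le e^{L\log n}-1 .$$

Now let $\alpha\not\supseteq\alpha_c$. On $\mathcal E$, condition (C.2) gives

$$S_\alpha-S_F\ge\big(\sqrt\Delta-(p\Delta)^{1/4}\big)^2,\qquad S_{\alpha_c}-S_F\le\sqrt{p\Delta}.$$

Thus $S_\alpha-S_{\alpha_c}\ge(1-o(1))\Delta$, while $A+S_{\alpha_c}\le(1+o(1))n$. Since $\Delta=o(n)$, the last factor in (17) is at most $e^{-(1-o(1))\Delta/2}$. Using (9) and $p\log(2\ell)=o(\Delta)$, we obtain

$$\Sigma_2=\sum_{\alpha\not\supseteq\alpha_c}O_\alpha\le(2\ell)^pe^{\kappa\Delta/2}e^{-(1-o(1))\Delta/2}\le e^{-(1-\kappa)\Delta/4}.$$

The lemma follows from $\Lambda=\log(1+\Sigma_1+\Sigma_2)\le\log(1+\Sigma_1)+\Sigma_2$. □

*Proof of Lemma 4.* The first assertion uses the perceptron argument of Novikoff (1962). Let $\mathbf v_j$ be the $j$th column of $\mathbf XV$ divided by $\sqrt{V_{jj}}$. It is a unit vector. Given $\theta\in\Theta(\mathbf X)$, put $\mathbf m=\mathbf X\boldsymbol\beta/\sigma$ and $\delta=\sqrt\Delta/2$. Then $\|\mathbf m\|^2\le Kn$. By (3), $|\mathbf v_j'\mathbf m|\ge2\delta$ for $j\in\alpha_c$, and $\mathbf v_j'\mathbf m=0$ otherwise.

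Start from $\mathbf a=\mathbf 0$. As long as some $j$ has $|\mathbf v_j'(\mathbf m-\mathbf a)|\ge\delta$, add $\pm\delta\mathbf v_j$ to $\mathbf a$, using the sign of $\mathbf v_j'(\mathbf m-\mathbf a)$. Each step lowers $\|\mathbf m-\mathbf a\|^2$ by at least $\delta^2$, so there are at most $4Kn/\Delta$ steps.

At the end, $\alpha_c=\{j:|\mathbf v_j'\mathbf a|>\delta\}$. Thus $\alpha_c$ is determined by a list of at most $4Kn/\Delta$ signed indices, and

$$|\mathcal F|\le(2p+1)^{4Kn/\Delta}\le e^h .$$

For the second assertion, divide $\mathcal F$ into the bands $ih\le|\alpha|<(i+1)h$, for $0\le i\le p/h$. A chain is determined by its intersections with the bands. So the sum over all chains is at most the product of the corresponding sums for the bands.

A nonempty chain within one band has $k\le h$ members. Its least and greatest members can be chosen in at most $e^{2h}$ ways. They differ by fewer than $h$ regressors, and the chain is determined once we specify the first member containing each of these. Hence there are at most $e^{2h}k^h$ such chains with $k$ members.

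We claim that $z^kk^h\le(h/L)^h$ for $1\le k\le h$. If $L\le1$, this follows from $z\le1/L$. If $L>1$, then $z\le e^{-L/2}$, and

$$k^he^{-kL/2}\le\max_{x>0}x^he^{-xL/2}=\{2h/(eL)\}^h\le(h/L)^h .$$

Since $L\le h$, the sum for one band is therefore at most

$$1+he^{2h}(h/L)^h\le(e^3h/L)^h .$$

There are at most $p/h+1$ bands, which proves the lemma. □
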